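# A Sharp Correlation Threshold for Factor-Adapted Equilibria under Utility-Variance Analysis of Log Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-inconsistent portfolio problem of Cao, Liang, Wang and Yu, in which exponential utility of the log return, with risk aversion $\zeta$, is penalized by variance with a constant weight $\gamma$. The market coefficients are bounded and may depend on the whole path of a Brownian motion that has correlation $\rho$ with the single stock. We consider unconstrained open-loop equilibria adapted to that Brownian motion, with the equilibrium condition imposed at almost every time. Every such market has exactly one such equilibrium if and only if
$$\rho^2\le\frac{\zeta}{2(1+\zeta)}\qquad\text{or}\qquad\zeta=\rho^2=1.$$
In this range the equilibrium is also locally Lipschitz in the interest rate and the market price of risk. For every other pair $(\zeta,\rho)$, every $\gamma$ and every horizon, we construct a market with a continuum of equilibria. Its risk premium is positive, and so is its interest rate when $\gamma$ is small.

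**Keywords:** time-inconsistent control, quadratic BSDE system, non-Markovian market, multiplicity of equilibria.

## 1 Introduction

Expected utility and variance are the two standard criteria in portfolio selection. Cao et al. (2025) apply both to the log return $R$ of a portfolio and study
$$J(t,\pi)=\mathbb E_t\big[U(R_T-R_t)\big]-\frac\gamma2\operatorname{Var}_t[R_T-R_t],\qquad U(x)=-\frac1\zeta e^{-\zeta x}.\tag{1.1}$$
This objective is time-inconsistent. Following Strotz (1955) and Hu et al. (2012, 2017), one looks for a strategy that no future self wishes to alter over a short period.

For the mean-variance criterion on log returns, Dai et al. (2021) reduce this problem to a scalar backward stochastic differential equation (BSDE). For (1.1), Cao et al. obtain a fully coupled system of two quadratic BSDEs. They solve it in a Markovian factor model when the stock and the factor have correlation $\rho=0$, or when trading is confined to a bounded set. For unconstrained trading with $\rho\ne0$ they construct approximate equilibria and explain why the available existence theorems do not apply. Two questions remain: whether an exact equilibrium exists, and whether the equilibrium condition singles out one strategy.

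We show that the problem is well posed in every market with bounded, possibly path-dependent coefficients exactly when
$$\rho^2\le\frac{\zeta}{2(1+\zeta)}\qquad\text{or}\qquad\zeta=\rho^2=1.\tag{1.2}$$
Under (1.2), existence and uniqueness need no Markov property, no regularity of the coefficients, and no smallness of the horizon or the data. When (1.2) fails, there is a market in which the pairs (expected utility, expected log return) of the equilibria cover an open subset of the plane.

For example, let $\zeta=1$, which is relative risk aversion $2$ and the base case in the experiments of Cao et al. Uniqueness in all markets then holds for $|\rho|\le1/2$, fails for $1/2<|\rho|<1$, and holds again at $|\rho|=1$.

Our uniqueness statements concern equilibria adapted to the Brownian motion that drives the coefficients. This is the class used in Section 4 of Cao et al. We impose the equilibrium condition at almost every time (see Remark 2.4). When (1.2) fails, we disprove uniqueness and make no claim about existence in every market.

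The positive result comes from an identity for the hyperbolic distance between two solutions, in which the threshold is the point where one coefficient changes sign. The isolated case is diagonalized by an explicit change of variables. For the converse, we prove that the linearized system satisfies no maximum principle in any state-dependent norm. The same threshold reappears there through the Brunn–Minkowski inequality.

We next compare these results with earlier work. Global theorems for quadratic BSDE systems typically assume small data (Tevzadze, 2008), Markovian structure (Xing and Žitković, 2018), diagonal or triangular structure (Hu and Tang, 2016; Jackson and Žitković, 2022), or restricted interactions (Fan et al., 2026; Horst et al., 2026).

The closest result is due to Wang (2026). For a family of two-player games whose generators depend on $z$ only, that paper proves existence for all bounded terminal data. It also shows that universal uniqueness holds exactly on a curve of parameters, where the two equations can be solved in succession. Our generator depends on the state and our terminal value is zero. Uniqueness here holds on a parameter region with nonempty interior, although for $\rho\ne0$ below the threshold the quadratic part cannot be made triangular (Remark 5.2). Section 5.3 shares two devices with Wang's paper: solutions built along binary trees, and the repetition of a block whose linearization expands.

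The link between uniqueness and convex separating functions comes from the theory of manifold-valued martingales (Kendall, 1990, 1992; Darling, 1995). So does the construction of solutions by deformation (Arnaudon, 1997). We also borrow the idea of a self-generating set from Abreu et al. (1990).

Section 2 formulates the problem and states the main theorem. Section 3 treats the BSDE system. Section 4 proves the positive part and Section 5 the negative part. Section 6 concludes, and Appendix A contains the technical proofs.

**Notations.** For a progressively measurable process $f$, put
$$\|f\|_{\mathcal B}=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|f_s|\,ds\Big\|_\infty,\qquad\|f\|_{\rm BMO}=\big\||f|^2\big\|_{\mathcal B}^{1/2},$$
where $\tau$ runs over stopping times. We use two facts from Kazamaki (1994, Chapters 2 and 3). The stochastic exponential of a continuous BMO martingale is a martingale that satisfies a reverse Hölder inequality for some exponent $p>1$. The associated change of measure replaces the two norms above by equivalent ones, with constants depending only on the BMO norm of that martingale. The standard basis of $\mathbb R^2$ is $e_1,e_2$.

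## 2 Problem Formulation

Fix $T,\zeta,\gamma>0$. Let $B$ and $\bar B$ be Brownian motions with correlation $\rho\in[-1,1]$. Let $\mathbb F=(\mathcal F_t)$ be their augmented joint filtration, and let $\bar{\mathbb F}$ be the augmented filtration of $\bar B$.

**Definition 2.1.** A *market* is a triple $(r,\theta,\sigma)$ of bounded $\bar{\mathbb F}$-progressively measurable processes, with $\sigma$ bounded below by a positive constant. The interest rate is $r$, and the stock satisfies $dS/S=(r+\sigma\theta)\,dt+\sigma\,dB$.

If $\pi$ is the proportion of wealth in the stock and $u=\sigma\pi$, then
$$dR=a(u)\,dt+u\,dB,\qquad R_0=0,\qquad a(u):=r+\theta u-\tfrac12u^2.$$
As in Cao et al., an $\mathbb F$-progressively measurable $\pi$ is *admissible* if $\|\pi\|_{\rm BMO}<\infty$ and, for some $p>1$, $\mathbb E_t[e^{-p\zeta(R_T-R_t)}]<\infty$ a.s. for all $t$.

**Definition 2.2.** An admissible $\pi$ is an *equilibrium* if, for almost every $t$ and every bounded $\mathcal F_t$-measurable $\eta$,
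$$\limsup_{\varepsilon\downarrow0}\frac{J(t,\pi+\eta\mathbf 1_{[t,t+\varepsilon)})-J(t,\pi)}{\varepsilon}\le0\quad\text{a.s.}\tag{2.1}$$
It is *factor-adapted* if it is $\bar{\mathbb F}$-progressively measurable.

A factor-adapted investor ignores the part of past stock noise that is independent of $\bar B$. That noise affects neither her preferences over future returns nor her future opportunities. Her deviations $\eta$ may still use it. We identify strategies that agree $dt\otimes d\mathbb P$-a.e.

**Theorem 2.3.**

(i) *Suppose that (1.2) holds. Then every market has exactly one factor-adapted equilibrium $\pi$. If $\pi'$ is a factor-adapted equilibrium of a market $(r',\theta',\sigma')$, with the same $\bar B$ and any correlation $\rho'$, then*
$$\|\sigma\pi-\sigma'\pi'\|_{\rm BMO}\le C\big(\|r-r'\|_\infty+\|\theta-\theta'\|_\infty+|\rho-\rho'|\big).\tag{2.2}$$
*The constant depends only on $\zeta,\gamma,T$ and a bound for $r,r',\theta,\theta'$.*

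(ii) *Suppose that (1.2) fails. Then there is a market with $\sigma=1$ and $\theta>0$ in which*
$$\big\{(\mathbb E[U(R_T)],\,\mathbb E[R_T]):\ \pi\text{ is a factor-adapted equilibrium}\big\}$$
*has nonempty interior in $\mathbb R^2$. If $\gamma$ is sufficiently small, one can also take $r>0$.*

**Remark 2.4.** Cao et al. assume $r,\theta>0$. Within that class, (1.2) is therefore necessary and sufficient for existence and uniqueness for all $\gamma$ and all markets.

They also impose (2.1) at every $t$. Uniqueness in (i) carries over to that stronger definition, whereas we prove existence for Definition 2.2. Multiplicity also holds under the stronger definition, with the strict sign conditions replaced by weak ones (Remark 5.5).

## 3 The BSDE System of Time-Consistent Equilibria

Consider the system
$$\begin{cases}dY=\Big(\dfrac\zeta2(Z^2+2\rho Zu+u^2)-a(u)\Big)dt+Z\,d\bar B,&Y_T=0,\\[1mm] d\tilde Y=-a(u)\,dt+\tilde Z\,d\bar B,&\tilde Y_T=0,\end{cases}\tag{3.1}$$
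where $u$ is determined by the linear equation
$$e^{-\zeta Y}G+\gamma(u+\rho\tilde Z)=0,\qquad G:=(1+\zeta)u+\zeta\rho Z-\theta.\tag{3.2}$$
This is system (4.2) of Cao et al. without the Markov assumption. A *solution* always means an $\bar{\mathbb F}$-adapted one, with $Y,\tilde Y$ bounded and $Z,\tilde Z$ of finite BMO norm.

**Proposition 3.1.** *The formula $\pi=u/\sigma$ is a bijection between solutions of (3.1)–(3.2) and factor-adapted equilibria. Under this bijection,*
$$e^{-\zeta Y_t}=\mathbb E_t\big[e^{-\zeta(R_T-R_t)}\big],\qquad\tilde Y_t=\mathbb E_t[R_T-R_t].\tag{3.3}$$

*Proof.* See Appendix A.1. ∎

**Lemma 3.2.** *For every $\rho$, each solution satisfies $\|(Y,\tilde Y)\|_\infty+\|(Z,\tilde Z,u)\|_{\rm BMO}\le C$, where $C$ depends only on $\zeta,\gamma,T$ and a bound for $r,\theta$.*

*Proof.* See Appendix A.2. ∎

We shall also use the coordinates $X=(x,m):=(e^{-\zeta Y}/\gamma,\tilde Y)$. Let $V=(V_1,V_2)$ be the $d\bar B$-integrand of $X$, and put
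$$D=1+(1+\zeta)x,\qquad w=w(V)=\frac{V_1-V_2}{D}.$$
Then $u=x\theta/D+\rho w$, and $x$ has drift $\zeta x(r+\theta u-\frac{1+\zeta}2u^2)+\zeta\rho uV_1$. Hence
$$dX=\big(\tfrac12\Gamma(V,V)+\ell\big)dt+V\,d\bar B,\qquad\Gamma(V,V)=\rho^2\big(2\zeta V_1w-\zeta(1+\zeta)xw^2,\ w^2\big).\tag{3.4}$$
We extend $\Gamma$ to a symmetric bilinear map. The term $\ell$ is affine in $V$, polynomial in $(r,\theta)$, and zero when $r=\theta=0$. All coefficients in (3.4) are smooth in $x>-1/(1+\zeta)$ and contain neither $m$ nor $\gamma$.

## 4 Study of the BSDE System under Condition (1.2)

Let $\mathcal B$ be the Banach space of $\mathbb R^2$-valued $\bar{\mathbb F}$-progressively measurable $f$ with $\|f\|_{\mathcal B}<\infty$. Each $f\in\mathcal B$ determines $(Y,\tilde Y)_t=-\mathbb E_t\int_t^Tf_s\,ds$ and its integrands $(Z,\tilde Z)$. Itô's formula for the squares gives
$$\|(Y,\tilde Y)\|_\infty+\|(Z,\tilde Z)\|_{\rm BMO}\le C\|f\|_{\mathcal B}.$$

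Define $u$ by (3.2), and let $\mathcal R(f)$ be $f$ minus the pair of drifts in (3.1). These drifts are quadratic polynomials in $(Z,\tilde Z)$ whose coefficients are smooth in $Y$. Thus $\mathcal R:\mathcal B\to\mathcal B$ is $C^1$ and Lipschitz on bounded sets. Its zeros are the solutions.

**Proposition 4.1.** *Assume (1.2). If $\mathcal R(f)=0$ and $\|f\|_{\mathcal B},\|f'\|_{\mathcal B}\le N$, then*
$$\|f'-f\|_{\mathcal B}\le C\|\mathcal R(f')\|_{\mathcal B},$$
*where $C$ depends only on $N,\zeta,\gamma,T$ and a bound for $r,\theta$.*

We first deduce the positive part of the theorem.

*Proof of Theorem 2.3(i).* Uniqueness follows from Propositions 3.1 and 4.1. For (2.2), let $f'$ be the drift of the solution for the primed data. Lemma 3.2 bounds $\|f'\|_{\mathcal B}$ and shows that $\|\mathcal R(f')\|_{\mathcal B}$ is bounded by the right side of (2.2). Now apply Proposition 4.1 and (3.2).

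For existence, let $\mathcal R_\lambda$ correspond to $(\lambda r,\lambda\theta)$. Consider the set of $\lambda\in[0,1]$ for which $\mathcal R_\lambda$ has a zero $f_\lambda$ at which its derivative is invertible. This set contains $0$, where $f_0=0$ and the derivative is the identity. It is open by the implicit function theorem.

On this set, Lemma 3.2 and Proposition 4.1 give
$$\|f_\lambda-f_{\lambda'}\|_{\mathcal B}\le C|\lambda-\lambda'|,\qquad\|\mathcal R_\lambda'(f_\lambda)^{-1}\|\le C.$$
The second bound follows by taking $f'=f_\lambda+\varepsilon h$ and letting $\varepsilon\to0$. A norm limit of operators with uniformly bounded inverses is invertible, so the set is also closed. It therefore contains $1$. ∎

To prove Proposition 4.1, write $g=\mathcal R(f')$. It suffices to bound the sup norm of $(Y'-Y,\tilde Y'-\tilde Y)$ and the BMO norm of $(Z'-Z,\tilde Z'-\tilde Z)$ by $C\|g\|_{\mathcal B}$, because the drifts in (3.1) are locally Lipschitz in these norms.

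### 4.1 The case $\rho^2\le\zeta/(2(1+\zeta))$

Let $y,\tilde y,z,\tilde z,v$ be the differences (primed minus unprimed) of $Y,\tilde Y,Z,\tilde Z,u$. A superscript $\circ$ denotes the average of a primed and an unprimed quantity. Put
$$\nu=\gamma e^{\zeta Y^\circ},\qquad H=\frac4\zeta\Big(\cosh\frac{\zeta y}2-1\Big)+\frac\zeta4\,\nu\tilde y^2.$$
This is an increasing function of the distance for the hyperbolic metric $dY^2+\frac\gamma2e^{\zeta Y}d\tilde Y^2$. Here it is comparable to $y^2+\tilde y^2$.

We compute drifts under the measure $\mathbb Q$ for which $\bar B+\zeta\int(Z^\circ+\rho u^\circ)\,dt$ is a Brownian motion. The terms containing $g$ change the drift of $H$ by at most $C|g|(|y|+|\tilde y|)$, so we omit them until the last step.

The drifts in (3.1) are quadratic in $(Z,u)$. Therefore $y$ has drift $G^\circ v$, and $\tilde y$ has drift $(u^\circ-\theta)v-\zeta(Z^\circ+\rho u^\circ)\tilde z$. Subtracting the two versions of (3.2) gives
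$$2G^\circ\sinh\frac{\zeta y}2=\big((1+\zeta)v+\zeta\rho z\big)\cosh\frac{\zeta y}2+\nu b,\qquad b:=v+\rho\tilde z.$$
Hence the first term of $H$ has drift
$$\Big((1+\zeta)v^2+\zeta\rho zv+\frac\zeta2z^2\Big)\cosh\frac{\zeta y}2+\nu vb\ \ge\ v^2+\frac\zeta4z^2+\nu vb.\tag{4.1}$$

The first drift in (3.1) is convex in $(Z,u)$. It follows that $\nu$ has drift at least $\zeta\nu\big(\frac{1+\zeta}2(u^\circ)^2-\theta u^\circ-r\big)$. Its volatility is $\zeta\nu Z^\circ$. In the product rule for $\nu\tilde y^2$, the terms containing $Z^\circ$ cancel. With $n=\tilde yu^\circ$, the drift of $\nu\tilde y^2$ is at least
$$\nu\Big[\frac{\zeta(1+\zeta)}2n^2+2n(v-\zeta\rho\tilde z)+\tilde z^2-\theta\tilde y(\zeta n+2v)-\zeta r\tilde y^2\Big].\tag{4.2}$$

Set $k=\zeta n-2\rho\tilde z+2b/(1+\zeta)$. The key identity, checked by expanding, is
$$\begin{aligned}&vb+\frac\zeta4\Big[\frac{\zeta(1+\zeta)}2n^2+2n(v-\zeta\rho\tilde z)+\tilde z^2\Big]\\&\qquad=\frac{1+\zeta}8k^2+\frac{1+2\zeta}{2(1+\zeta)}b^2+\Big(\frac\zeta4-\frac{1+\zeta}2\rho^2\Big)\tilde z^2.\end{aligned}\tag{4.3}$$
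The last coefficient is nonnegative by assumption.

Since $\zeta n+2v=k+2\zeta b/(1+\zeta)$, half of the $k^2$ and $b^2$ terms absorbs the $\theta$ term of (4.2), at a cost of $C\tilde y^2$. Also $\rho^2\tilde z^2\le2b^2+2v^2$. Together with the last term of (4.3), this controls $\tilde z^2$ uniformly in $\rho$, including at the threshold. Thus, for some $c>0$, the full drift of $H$ is at least
$$c(z^2+\tilde z^2)-CH-C|g|(|y|+|\tilde y|).$$

Apply Itô's formula to $e^{Ct}H_t$ and use $H_T=0$. For every stopping time $\tau$,
$$H_\tau+c\,\mathbb E^{\mathbb Q}_\tau\int_\tau^T(z^2+\tilde z^2)\,dt\le C\|g\|_{\mathcal B}\,\|(y,\tilde y)\|_\infty.$$
Taking suprema and returning to $\mathbb P$ proves the required bounds. ∎

### 4.2 The case $\zeta=\rho^2=1$

Now $D=1+2x$. Define
$$S^\pm=m\pm\sqrt D+\log(\sqrt D\mp1).$$
These are global coordinates, and $S^+-S^-$ is an increasing function of $x$ with positive derivative.

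Write $s=\pm\sqrt D$, so that $\partial_xS^\pm=1/(s-1)$. The volatility of $S^\pm$ is $V^\pm=s\big(V_1/(s-1)-sw\big)$. By (3.4), twice the quadratic part of its drift equals
$$w^2+\frac{2V_1w-(s^2-1)w^2}{s-1}-\frac{V_1^2}{s(s-1)^2}=-\frac{(V^\pm)^2}{s^3}=\mp D^{-3/2}(V^\pm)^2.$$

Let $\delta^\pm$ and $\delta V^\pm$ be the differences of $S^\pm$ and $V^\pm$. Since $D^{-3/2}$ decreases in $S^+-S^-$,
$$d\delta^\pm=\big(\alpha^\pm\delta V^\pm+k^\pm(\delta^\pm-\delta^\mp)+h^\pm\big)dt+\delta V^\pm d\bar B.$$
Here $k^\pm\ge0$, $\|\alpha^\pm\|_{\rm BMO}+\|k^\pm\|_{\mathcal B}\le C$, and
$$|h^\pm|\le C\big(|g|+|\delta V|+(1+|V|)|\delta|\big).$$

Work on an interval $[t_0,t_1]$, with all norms restricted to it. Remove $\alpha^\pm$ by a change of measure, and denote the new expectation by $\mathbb E^\pm$. Then
$$\delta^\pm_t=\mathbb E^\pm_t\Big[e^{-\int_t^{t_1}k^\pm}\delta^\pm_{t_1}+\int_t^{t_1}e^{-\int_t^sk^\pm}\big(k^\pm_s\delta^\mp_s-h^\pm_s\big)ds\Big].$$
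Jensen's inequality gives $\mathbb E_t^\pm[e^{-\int_t^{t_1}k^\pm}]\ge c>0$, with $c$ independent of the interval. Therefore
$$\|\delta\|_\infty\le\|\delta_{t_1}\|_\infty+(1-c)\|\delta\|_\infty+C\|h\|_{\mathcal B},$$
where we take the maximum over the two components.

Itô's formula for $(\delta^\pm)^2$ then bounds $\delta V$. With $E=\|\delta\|_\infty+\|\delta V\|_{\rm BMO}$, we obtain
$$E\le C\big(\|\delta_{t_1}\|_\infty+\|h\|_{\mathcal B}\big)\le C\big(\|\delta_{t_1}\|_\infty+\|g\|_{\mathcal B}+\sqrt{t_1-t_0}\,E\big).$$
On intervals of a fixed small length the last term is absorbed. Iterating backward from $\delta_T=0$ completes the proof of Proposition 4.1. ∎

## 5 A Continuum of Equilibria when Condition (1.2) Fails

We shall construct a block of market time in which small changes of the continuation values produce larger changes of the initial value. Repeating this block gives many solutions with the same terminal value.

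### 5.1 Steps and invariant families

Let $\mathcal X=(0,1)\times\mathbb R$. A *geodesic* is a solution of $\ddot c=\Gamma(\dot c,\dot c)$. A *Jacobi field* is a solution of the linearized equation along a geodesic. If $P$ is an $\bar{\mathbb F}$-martingale, then $c(P)$ solves (3.4) with $r=\theta=0$.

Fix a small $\eta_0>0$. A geodesic $c:[0,1]\to\mathcal X$ with $|\dot c|<\eta_0$ is determined by its endpoints $X_-=c(0)$ and $X_+=c(1)$, and depends smoothly on them. For $p\in(0,1)$ and $X_0=c(p)$, we call $(X_-,X_0,X_+)$ a *step of weight $p$*.

Put $M_\pm=\partial X_0/\partial X_\pm$. Every Jacobi field $\mathcal J$ satisfies $\mathcal J(p)=M_-\mathcal J(0)+M_+\mathcal J(1)$. Since $\Gamma$ does not depend on $m$,
$$M_-e_2+M_+e_2=e_2.\tag{5.1}$$
Expanding the Jacobi equation gives, uniformly in $\mathcal X$,
$$M_+=p\big[I+\Gamma(X_0-X_+,\cdot)+O\big((1-p)|X_+-X_-|^2\big)\big],\tag{5.2}$$
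and symmetrically for $M_-$. In particular, $M_\pm$ are invertible.

**Lemma 5.1.** *Let $\rho\ne0$ and $(\zeta,\rho^2)\ne(1,1)$. Let $C_X$ be closed convex cones indexed by the points of an open strip $\mathcal I\times\mathbb R\subset\mathcal X$. If $M_+C_{X_+}\subset C_{X_0}$ for all steps in the strip, then all the cones equal $\{0\}$, or all equal $\mathbb R^2$.*

*Proof.* See Appendix A.3. ∎

**Remark 5.2.** The proof shows that, for these parameters, no line field is preserved by the parallel transport of $\Gamma$. If the quadratic part of (3.4) were triangular in some global coordinates, the level curves of the first coordinate would give such a field.

Call a family $(K_X)_{X\in\mathcal X}$ of nonempty closed symmetric convex subsets of $\mathbb R^2$ *invariant* if
$$M_-K_{X_-}+M_+K_{X_+}\subset K_{X_0}\quad\text{for every step.}\tag{5.3}$$

**Proposition 5.3.** *If (1.2) fails, every invariant family is identically $\{0\}$ or identically $\mathbb R^2$.*

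The proof uses an elementary growth estimate.

**Lemma 5.4.** *Let $f>0$ be continuous on $(0,1)$. Suppose that for small $x$,*
$$f(x)\ge\sum_\pm k_\pm(x)f(x\varrho_\pm(x)),$$
*where $k_\pm(x)\to k_\pm>0$ and $\varrho_\pm(x)\to\varrho_\pm>0$ as $x\to0$. If $\beta\in\mathbb R$ satisfies*
$$\sum_\pm k_\pm\varrho_\pm^\beta>1,\qquad\sum_\pm k_\pm\varrho_\pm^\beta\log\varrho_\pm>0,\tag{5.4}$$
*then $f(x)\ge cx^\beta$ near $0$ for some $c>0$.*

*Proof.* Let a Markov chain jump from $x$ to $x\varrho_\pm(x)$ with probabilities proportional to $k_\pm(x)\varrho_\pm(x)^\beta$. On a small interval $(0,x_0)$, the positive function $x^{-\beta}f(x)$ is superharmonic for this chain. There $\log x$ has bounded jumps and uniformly positive drift, so the chain almost surely exits into a fixed compact subset of $(0,1)$. Apply optional stopping and Fatou's lemma. ∎

### 5.2 Proof of Proposition 5.3

Suppose that some invariant family is neither identically $\{0\}$ nor identically $\mathbb R^2$. Apply Lemma 5.1 to the linear spans and to the recession cones of its members. It follows that every $K_X$ is the unit ball of a norm $N_X$.

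These norms are continuous in $X$. Indeed, two nearby points can serve as $X_0$ and $X_+$, in either order, in a step of weight close to $1$. Then $M_+$ is close to $I$ by (5.2).

**Step 1: reduction to a homogeneous family.** Fix $X^*\in\mathcal X$. The support functions $h_X$ of compact invariant families form a convex cone. Normalize them by $h_{X^*}(e_1)+h_{X^*}(e_2)=1$.

Any two points $X,X'$ are linked by finitely many steps. This gives an invertible matrix $M$, independent of the family, with $MK_{X'}\subset K_X$. The normalized families therefore form a compact convex set in the topology of pointwise convergence.

Translations in $m$ act linearly on the cone and commute. By the Schauder–Tychonoff theorem, each translation has an eigenvector. The eigenvectors with a given eigenvalue form a closed convex subcone, which the other translations preserve. Induction and compactness give a common eigenvector. Its eigenvalue is a continuous multiplicative function of the translation. We may thus assume that
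$$K_{(x,m)}=e^{\lambda m}K_x\quad\text{for some }\lambda\in\mathbb R.$$
Write $\tilde K_x=\{(\delta_1/x,\delta_2):\delta\in K_x\}$.

**Step 2: a maximum principle.** Let $\mathcal J$ be a Jacobi field along a geodesic $c$ of any length, with $\mathcal J(s_*)=0$. We claim that
$$N_{c(s)}(\mathcal J(s))\le N_{c(s_1)}(\mathcal J(s_1))\quad\text{for $s$ between $s_1$ and $s_*$.}\tag{5.5}$$
Otherwise the left side attains its maximum only at interior points. Normalize the maximum to $1$, and take a step centered at the last maximizer. At one end of this step, $\mathcal J$ lies in the interior of the unit ball. By (5.3) it then does so at the center, a contradiction.

By approximation, (5.5) also holds when $c(s_*)$ lies on the boundary $x=0$.

**Step 3: geodesics near $x=0$.** Put $x=\varsigma\hat x$. In the variables $(\hat x,m)$, the geodesic equation is smooth in $\varsigma$ up to $\varsigma=0$.

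At $\varsigma=0$ we have $\ddot m=\rho^2\dot m^2$. When $m$ is not constant, we can therefore use $s=e^{-\rho^2m}$ as the affine parameter. In terms of $\tau=\log s$, the other equation becomes
$$\hat x''-(1+2\zeta)\hat x'+\Lambda\hat x=0,\qquad\Lambda:=\frac{\zeta(1+\zeta)}{\rho^2}<2(1+\zeta)^2.\tag{5.6}$$
The last inequality holds because (1.2) fails.

In this limit, the second component of a Jacobi field is a linear combination of $1$ and $1/s$. The Jacobi fields with zero second component are the pairs $(\phi,0)$ with $\phi$ solving (5.6). If $\hat x(s_*)=0$, the fields vanishing at $s_*$ are spanned by
$$(\hat x,0)\quad\text{and}\quad(s-s_*)\dot c.\tag{5.7}$$

**Step 4: $\lambda\le0$.** The solution of (5.6) with $\hat x=1$ and $\hat x'=0$ at $\tau=0$ has a strict local maximum there. It then stays concave until it reaches a simple zero $\tau_*>0$. Choose $\tau_1<0<\tau_2<\tau_*$ close to $0$ with $\hat x(\tau_1)=\hat x(\tau_2)$.

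For small $\varsigma$, a nearby geodesic passes through two points $X_1,X_2$ with the same $x$-coordinate and then reaches $x=0$. Let $T_\varsigma$ send the value at $X_1$ to the value at $X_2$, for Jacobi fields vanishing at the boundary endpoint. By (5.5),
$$T_\varsigma K_{X_1}\subset K_{X_2}=e^{\lambda(m_2-m_1)}K_{X_1}.$$
So the spectral radius of $T_\varsigma$ is at most $e^{\lambda(m_2-m_1)}$. By (5.7), $T_0$ has eigenvalue $1$. Since $m_2-m_1\to-(\tau_2-\tau_1)/\rho^2<0$, we get $\lambda\le0$.

**Step 5: a family of steps near $x=0$.** Put $\omega^2=\Lambda-(\zeta+\frac12)^2$, and read $\cos\omega h$ as $\cosh|\omega|h$ if $\omega^2<0$. Every solution of (5.6) satisfies
$$2\cos(\omega h)\,\phi(0)=\sum_\pm e^{\mp(\zeta+1/2)h}\phi(\pm h).$$
Given $\alpha$ and a small $h>0$, there is therefore a limit geodesic with $\hat x(0)=1$ and
$$\hat x(\pm h)=\varrho_\pm:=(1\pm\alpha h)\,e^{\pm(\zeta+1/2)h}\cos\omega h.$$
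We shall use the expansion
$$\log\varrho_\pm=\pm\big(\alpha+\zeta+\tfrac12\big)h-\tfrac12(\alpha^2+\omega^2)h^2+O(h^3).\tag{5.8}$$

For $\varsigma=x$ small, the geodesic with the same data at $\tau=0$ gives a step with $X_0=(x,0)$ and $X_\pm=(x_\pm,m_\pm)$. As $x\to0$, we have $x_\pm/x\to\varrho_\pm$ and $m_\pm\to\mp h/\rho^2$. By Step 3, inclusion (5.3) takes the form
$$\sum_\pm e^{\lambda m_\pm}\tilde M_\pm\tilde K_{x_\pm}\subset\tilde K_x,\qquad\tilde M_\pm\longrightarrow\begin{pmatrix}p_\pm&*\\0&q_\pm\end{pmatrix},\tag{5.9}$$
where
$$p_\pm=\tfrac12(1\pm\alpha h),\qquad q_\pm=\tfrac12\big(1\pm\tanh(h/2)\big).$$

**Step 6: the case $\Lambda\ge(1+\zeta)^2$.** We derive incompatible bounds for the area $|\tilde K_x|$.

*Lower bound.* Apply the Brunn–Minkowski inequality to (5.9). The function $f(x)=|\tilde K_x|^{1/2}$ then satisfies the recursion of Lemma 5.4, with
$$k_\pm=e^{\pm|\lambda|h/\rho^2}\sqrt{p_\pm q_\pm}.$$
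Take $\alpha=\zeta+\frac32$ and put $W_\pm=\sqrt{p_\pm q_\pm}\,\varrho_\pm^{1/4}$. By (5.8),
$$\log(2W_\pm)=\pm\alpha h-\Big(\frac{3\alpha^2+\omega^2}8+\frac1{16}\Big)h^2+O(h^3).$$
Consequently,
$$\sum_\pm W_\pm=1+\frac{2(1+\zeta)^2-\Lambda}8h^2+O(h^3),$$
$$\sum_\pm W_\pm\log\varrho_\pm=\Big(2(1+\zeta)^2-\frac\Lambda2\Big)h^2+O(h^3).$$
By (5.6), for small $h$ the first sum exceeds $1$ and the second is positive. Since $W_+>W_-$ and $\varrho_+>1>\varrho_-$, the factors $e^{\pm|\lambda|h/\rho^2}$ only increase both sums. So (5.4) holds at $\beta=1/4$, and hence at some $\beta<1/4$. Thus
$$|\tilde K_x|\ge cx^{2\beta}\quad\text{near }0,\qquad2\beta<\tfrac12.\tag{5.10}$$

*Upper bound.* In the present case $\omega>0$. Let $\mathsf R(x)$ be the largest Euclidean norm of a point of $\tilde K_x$. For $j=1,2$, consider the first positive arch of the limit geodesic
$$\hat x=je^{(\zeta+1/2)\tau}\sin\omega\tau.$$
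It starts at $(0,0)$ with velocity $v_j=(j\omega,-\rho^{-2})$, crosses $\hat x=1$ transversally, and ends at a simple zero.

For small $\varsigma>0$, start instead at $(\hat x,m)=(\varsigma,0)$ with the same velocity. This geodesic begins at level $x=\varsigma^2$, crosses level $x=\varsigma$, and later reaches $x=0$.

For Jacobi fields vanishing at that endpoint, let $L_\varsigma$ send the value at the first crossing to the value at the start, in the coordinates $(\hat x,m)$. Then $L_\varsigma=L_0+O(\varsigma)$. By (5.7), $L_0$ has range $\mathbb Rv_j$, because $\hat x$ vanishes at both ends of the limit arch.

By (5.5), $L_\varsigma$ is injective, and the unit ball at the start lies in the image under $L_\varsigma$ of the unit ball at the crossing. The former therefore lies within $C\varsigma\mathsf R(\varsigma)$ of each of the distinct lines $\mathbb Rv_1$ and $\mathbb Rv_2$. Hence it lies within $C\varsigma\mathsf R(\varsigma)$ of the origin. Changing coordinates gives
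$$\tilde K_{\varsigma^2}\subset C\,\mathsf R(\varsigma)\,\big([-1,1]\times[-\varsigma,\varsigma]\big).$$
Fix a small $\varsigma_0$ and put $x_n=\varsigma_0^{2^n}$. Iteration yields $\mathsf R(x_n)\le C^n$ and $|\tilde K_{x_n}|\le C^nx_n^{1/2}$ for $n\ge1$, after enlarging $C$. This contradicts (5.10).

**Step 7: the case $\Lambda<(1+\zeta)^2$.** Choose $\alpha h=\tanh(h/2)$, so that $p_\pm=q_\pm$. Fix $h$ so small that $\varrho_-<1<\varrho_+<2$ and
$$\sum_\pm p_\pm\log\varrho_\pm=\tfrac12\big((1+\zeta)^2-\Lambda\big)h^2+O(h^3)>0.\tag{5.11}$$
Given $\varepsilon>0$, we can choose $\varepsilon_1>0$ so that, in the norm $\|\delta\|=\varepsilon_1|\delta_1|+|\delta_2|$,
$$\|\tilde M_\pm-p_\pm I\|\le\varepsilon\quad\text{for all small }x.\tag{5.12}$$

We first show that $\lambda=0$. By (5.9) and (5.12), the inradius of $\tilde K_x$ in this norm satisfies the recursion of Lemma 5.4, with $k_\pm=e^{\pm|\lambda|h/\rho^2}(p_\pm-\varepsilon)$. If $\lambda<0$, then (5.4) holds for small $\varepsilon$ and some $\beta<0$. It follows that
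$$\varphi(x):=\max\{c:ce_2\in K_x\}\longrightarrow\infty\quad\text{as }x\to0.$$
But lines of direction $(1,1)$ are geodesics. Take the step of weight $1/2$ along such a line with $X_+=(x,0)$ and $X_0=(x+\eta_0/4,\eta_0/4)$. By (5.2) and (5.3), $K_x$ stays bounded as $x\to0$. Hence $\lambda=0$.

Next, (5.11) lets us choose $\beta>0$, then $\varepsilon$, and then a small $x_0$, such that for $x<x_0$ we have (5.12), $x_\pm<2x$, and
$$\sum_\pm(p_\pm+\varepsilon)(x_\pm/x)^{-\beta}\le\vartheta<1.$$
Rescale the family so that the minimum of $\varphi$ on $[x_0,2x_0]$ is $1$, attained at $x_1$.

Let $d(x)$ be the distance from $e_2$ to $\tilde K_x$ in the norm above. Then $d\le1$, and $d=0$ on $[x_0,2x_0]$. By (5.1) and (5.9),
$$d(x)\le\sum_\pm(p_\pm+\varepsilon)\,d(x_\pm),\qquad x<x_0.$$
So the finite supremum of $x^\beta d(x)$ over $(0,2x_0]$ is at most $\vartheta$ times itself. Thus $d=0$, that is, $\varphi\ge1$ on $(0,2x_0]$.

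The geodesic through $(x_1,0)$ with velocity $e_2$ has $\ddot x<0$ there. Take steps along it with $X_0=(x_1,0)$, so that both endpoints lie at lower levels. If $\varphi>1$ at an endpoint, then (5.1) and (5.3) place $e_2$ in the interior of $K_{x_1}$, which is false. Therefore $\varphi=1$ on an open interval $\mathcal I$ to the left of $x_1$.

For $X\in\mathcal I\times\mathbb R$, let $C_X$ be the closed cone generated by $K_X-e_2$. It is neither $\{0\}$ nor $\mathbb R^2$. By (5.1) and (5.3),
$$M_+(K_{X_+}-e_2)\subset K_{X_0}-e_2.$$
This contradicts Lemma 5.1 and proves Proposition 5.3. ∎

### 5.3 Proof of Theorem 2.3(ii)

**An expanding tree.** Consider finite binary trees labelled by points of $\mathcal X$, in which each inner node forms a step with its two children. With the weights fixed, the root is a smooth function $F$ of the leaves near their given labels.

Fix $X^*\in\mathcal X$, and allow leaves with label $X^*$ to be *marked*. Let $K^0_X$ be the set of all vectors
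$$\sum_{i\text{ marked}}\partial_iF\,\delta_i,\qquad|\delta_i|\le1,$$
arising from trees with root $X$.

Joining two trees by a step shows that these sets satisfy (5.3). Constant steps, for which $M_+=pI$ and $M_-=(1-p)I$, show that they are convex. The one-node tree shows that $K^0_{X^*}$ contains the unit disc. By Proposition 5.3, $K^0_{X^*}$ is dense in the plane. Being convex, it is the whole plane.

Take trees that realize $8e_1$ and $8e_2$, and join them by a constant step of weight $1/2$. For a marked leaf $i$ of the $k$-th tree, put $P_i\xi=\xi_k\delta_i/4$. Then
$$\sum_{i\text{ marked}}\partial_iF\,P_i=I,\qquad|P_i|\le\tfrac14.\tag{5.13}$$
By adding constant steps, we may assume that all leaves have the same depth $N$.

Some leaf is unmarked. Otherwise all labels would equal $X^*$, and the $\partial_iF$ would be nonnegative multiples of $I$ with sum $I$, contrary to (5.13).

Move each marked leaf to $X^*+P_i\xi$ and keep the other leaves fixed. Denote the new root by $X^*+\Psi(\xi)$. By (5.13), for some small $\delta>0$,
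$$|\Psi(\xi)-\xi|\le\delta/2\quad\text{whenever }|\xi|\le2\delta.$$

**Realizing a step.** On a given time interval, let $E$ be the event that the increment of $\bar B$ exceeds its $(1-p)$-quantile. For a step of weight $p$ along $c$, the process $c(\mathbb P(E\mid\mathcal F_t))$ solves (3.4) with $r=\theta=0$. It starts at $X_0$, and it ends at $X_+$ on $E$ and at $X_-$ otherwise.

This solution persists when $r=\theta=\varepsilon$ is small and positive. Indeed, if $\eta_0$ and then $\varepsilon$ are small, the Picard map of (3.4) with this terminal value is a contraction on a ball of radius $O(\eta_0)$ around $(X_0,0)$, in the sup and BMO norms. This is the small-data argument of Tevzadze (2008).

The ball contains the geodesic solution, and the fixed point depends continuously on $(X_-,X_+,\varepsilon)$. Its initial value is deterministic, since it uses only the increments of $\bar B$ on the interval.

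**The market before stopping.** Put $T_n=(1-2^{-n})T/2$. Divide round $n$, the interval $[T_{n-1},T_n]$, into $N$ equal parts. During a round, a token descends from the root to a leaf according to the events $E$. At a marked leaf it returns to the root for the next round. At an unmarked leaf it stops. Each round ends in stopping with the same positive probability, so the token stops almost surely.

Set $r=\theta=\varepsilon_n\in(0,1]$ during round $n$. Solving backward through the tree replaces $\Psi$ by a continuous map $\Psi_n$. Choose $\varepsilon_n$ so small that $|\Psi_n-\Psi|\le\delta/2$ on the disc of radius $2\delta$. We also require that all the step solutions stay in one compact subset of $\mathcal X$, independent of $n$.

For $|v|\le\delta$, the map $\xi\mapsto\xi-\Psi_n(\xi)+v$ sends that disc into itself. Brouwer's theorem gives $\xi$ with $\Psi_n(\xi)=v$. So round $n$ can start from any point within $\delta$ of $X^*$. It ends either exactly at the label of an unmarked leaf, or within $\delta/2$ of $X^*$.

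Make these choices successively along the countably many histories of the token. For every $|v|\le\delta$, we obtain a solution of (3.4) that starts at $X^*+v$. The coefficients, the stopping time and the value at stopping do not depend on $v$.

These solutions stay in a compact subset of $\mathcal X$. Their integrands have finite BMO norm, because each round contributes a uniformly bounded amount and the number of remaining rounds has a geometric tail.

**The market after stopping.** Let $(x_i,m_i)$ be the labels of the unmarked leaves. Choose $L$ so that
$$d_i:=m_i+L+\zeta^{-1}\log x_i>0\quad\text{for all }i.$$
Add the constant $L-\zeta^{-1}\log\gamma$ to $m$ in every solution. This does not affect (3.4). At leaf $i$ we then have
$$Y=Y_i:=-\zeta^{-1}\log(\gamma x_i),\qquad\tilde Y=Y_i+d_i.$$

Suppose the token stops there at time $T_n$, and put $l=T-T_n\ge T/2$. On $[T_n,T]$, let $(Y,\tilde Y)$ move linearly to $(0,0)$, with $Z=\tilde Z=0$, and set
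$$u=\sqrt{\frac{2d_i}{\zeta l}},\qquad\theta=(1+\zeta+\gamma e^{\zeta Y})u,\qquad r=\frac{Y_i}l-\Big(\frac{1+\zeta}2+\gamma e^{\zeta Y}\Big)u^2.$$
Substitution verifies (3.1)–(3.2).

With $\sigma=1$, we have defined one market with bounded coefficients and $\theta>0$. Its solutions have initial values $(x,m)$ covering a disc. Proposition 3.1 now gives the first assertion.

Finally, the tree and the numbers $d_i$ do not depend on $\gamma$. For $\gamma<1$, after stopping we have $\gamma e^{\zeta Y}\le1/x_i$, and so
$$lr\ge Y_i-\frac{(1+\zeta+2/x_i)\,d_i}{\zeta}.$$
Since $Y_i\to\infty$ as $\gamma\to0$, the interest rate is positive for small $\gamma$. ∎

**Remark 5.5.** One may also take $\varepsilon_n=0$. Then $\theta\ge0$, and $r\ge0$ for small $\gamma$. In this version $Z$ and $\tilde Z$ are bounded on a right neighborhood of every $t$. Estimate (A.1) below then gives (2.1) at every $t\in[0,T)$.

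## 6 Concluding Remarks

Condition (1.2) is the exact range in which the utility-variance criterion determines a unique factor-adapted equilibrium in every bounded market. The range does not shrink as the horizon or the coefficients grow. It contains an interval around $\rho=0$, so the approximate equilibria of Cao et al. can be replaced there by exact ones in the sense of Definition 2.2. By (2.2), these lie within $O(|\rho|)$ of the uncorrelated equilibrium in the BMO norm.

The markets in Theorem 2.3(ii) are path-dependent, with rounds of news accumulating at a fixed date. They do not show multiplicity in any particular diffusion model. We have also not treated unbounded coefficients, or uniqueness among equilibria that react to noise independent of $\bar B$.

## References

Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

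Arnaudon, M. (1997). Differentiable and analytic families of continuous martingales in manifolds with connection. *Probab. Theory Related Fields* 108.

Cao, Y., Liang, Z., Wang, S. and Yu, X. (2025). Equilibrium portfolio selection under utility-variance analysis of log returns in incomplete markets. arXiv:2511.05861.

Dai, M., Jin, H., Kou, S. and Xu, Y. (2021). A dynamic mean-variance analysis for log returns. *Management Sci.* 67.

Darling, R. W. R. (1995). Constructing gamma-martingales with prescribed limit, using backwards SDE. *Ann. Probab.* 23.

Fan, S., Hu, Y. and Tang, S. (2026). Systems of quadratic BSDEs with unbounded terminal data. arXiv:2611.29271.

Horst, U., Schmidek, E. and Zhang, H. (2026). Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls. arXiv:2606.27640.

Hu, Y., Jin, H. and Zhou, X. Y. (2012). Time-inconsistent stochastic linear-quadratic control. *SIAM J. Control Optim.* 50.

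Hu, Y., Jin, H. and Zhou, X. Y. (2017). Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. *SIAM J. Control Optim.* 55.

Hu, Y. and Tang, S. (2016). Multi-dimensional backward stochastic differential equations of diagonally quadratic generators. *Stochastic Process. Appl.* 126.

Jackson, J. and Žitković, G. (2022). Existence and uniqueness for non-Markovian triangular quadratic BSDEs. *SIAM J. Control Optim.* 60.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. 1579, Springer.

Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.* 61.

Kendall, W. S. (1992). The propeller: a counterexample to a conjectured criterion for the existence of certain convex functions. *J. London Math. Soc.* 46.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23.

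Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118.

Wang, Siyi (2026). Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762.

Xing, H. and Žitković, G. (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.* 46.

## Appendix A. Technical Proofs in Sections 3 and 5

### A.1 Proof of Proposition 3.1

*Necessity.* Theorem 3.1 of Cao et al. shows that, for an equilibrium, the processes defined by (3.3) satisfy (3.1)–(3.2), with additional terms for possible $dB$-integrands. Its proof uses (2.1) only at almost every $t$. For a factor-adapted strategy the processes (3.3) are $\bar{\mathbb F}$-adapted, so the additional terms are absent.

It remains to check the norms. Since $u$ has finite BMO norm, $\tilde Y$ is bounded and $\tilde Z$ has finite BMO norm. Jensen's inequality gives $Y\le\tilde Y$, so $e^{\zeta Y}$ is bounded.

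If $\rho\ne0$, solving (3.2) for $Z$ shows that $\|Z\|_{\rm BMO}<\infty$. Then $Y$ is bounded by (3.1). If $\rho=0$, then $|u|\le|\theta|$. Hence $Y$ is bounded by (3.3), and (3.1) gives $\|Z\|_{\rm BMO}<\infty$.

*Sufficiency.* Given a solution, put $A=e^{-\zeta Y}$, $M=Ae^{-\zeta R}$ and $L=R+\tilde Y$. Then
$$dM=-\zeta M(u\,dB+Z\,d\bar B),\qquad dL=u\,dB+\tilde Z\,d\bar B.$$
Both processes are martingales. This proves (3.3), so $u$ determines the solution. The reverse Hölder inequality for $M$ gives admissibility.

Fix $t,\varepsilon,\eta$ and put $v=\sigma\eta$. Integrals below run over $[t,t+\varepsilon]$. The deviation adds
$$\xi=\int\big((\theta-u)v-\tfrac12v^2\big)ds+\int v\,dB$$
to $R_T$. Define
$$\mathcal E=\frac{M_{t+\varepsilon}}{M_t},\qquad\chi=\mathbb E_t\Big[(1+\mathcal E)\int(1+Z^2+\tilde Z^2)\,ds\Big].$$

By the concavity of $U$ and the inequality $\operatorname{Var}_t\xi\ge0$, the gain $\Delta J$ satisfies
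$$\Delta J\le A_t\mathbb E_t[\mathcal E\xi]-\gamma\,\mathbb E_t[(L_{t+\varepsilon}-L_t)\xi].$$
By Girsanov's theorem, $\mathbb E_t[\mathcal E\xi]=-\mathbb E_t[\mathcal E\int(Gv+\frac12v^2)\,ds]$. By the Itô isometry and the Cauchy–Schwarz inequality,
$$\mathbb E_t[(L_{t+\varepsilon}-L_t)\xi]=\mathbb E_t\int(u+\rho\tilde Z)v\,ds+O(\sqrt\varepsilon\,\chi).$$
Using (3.2), we obtain
$$\Delta J\le\mathbb E_t\int(A_s-A_t\mathcal E)\,G_sv_s\,ds+C\sqrt\varepsilon\,\chi.$$

The energy inequality $\mathbb E_t(\int|f|)^2\le2\|f\|_{\mathcal B}\,\mathbb E_t\int|f|$ and Doob's inequality give $\mathbb E_t\sup_s|A_s-A_t|^2\le C\chi$. Moreover,
$$\mathbb E_t(\sqrt{\mathcal E}-1)^2\le-\mathbb E_t\log\mathcal E\le C\chi.$$
Write $\mathcal E-1=(\sqrt{\mathcal E}-1)(\sqrt{\mathcal E}+1)$ and apply the Cauchy–Schwarz inequality once more. This gives
$$\Delta J\le C\sqrt\varepsilon\,\chi.\tag{A.1}$$

The process $\phi=(1+M)(1+Z^2+\tilde Z^2)$ is $dt\otimes d\mathbb P$-integrable, and $\chi\le(1+M_t^{-1})\,\mathbb E_t\int\phi\,ds$. By Fubini's theorem,
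$$\sum_k2^{3k/4}\,\mathbb E_t\int_t^{(t+2^{-k})\wedge T}\phi_s\,ds$$
is $dt\otimes d\mathbb P$-integrable. Thus, for almost every $t$, we have $\chi=O(\varepsilon^{3/4})$ almost surely. The exceptional set does not depend on $\eta$, and (A.1) yields (2.1). ∎

### A.2 Proof of Lemma 3.2

By (3.1),
$$\tilde Y_t-Y_t=\frac\zeta2\,\mathbb E_t\int_t^T(Z^2+2\rho Zu+u^2)\,ds\ge0.\tag{A.2}$$
Choose $k_0$ such that $e^{-\zeta y}+2\gamma(y+k_0)\ge0$ for all real $y$. Put
$$A=e^{-\zeta Y},\qquad k=\gamma(\tilde Y+k_0),\qquad\Phi=\frac A\zeta+\frac{k^2}{2\gamma}.$$
By (A.2), $A\ge-2k$, and hence $A+k\ge|k|$. Itô's formula and (3.2) show that $\Phi$ has drift
$$Ar+\tfrac12\big((1+\zeta)A+k\big)u^2+\gamma\big(u^2+\rho u\tilde Z+\tfrac12\tilde Z^2\big)-k(\theta u+r).$$
This is at least $\frac\gamma8(u^2+\tilde Z^2)-C(1+\Phi)$.

The value $\Phi_T$ is a fixed constant. Applying Itô's formula to $e^{Ct}(1+\Phi_t)$ therefore bounds $\Phi$ and the BMO norms of $u$ and $\tilde Z$. The bound on $\Phi$ controls $|\tilde Y|$ and bounds $Y$ from below. Finally, (A.2) bounds $Y$ from above and controls $\|Z\|_{\rm BMO}$. ∎

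### A.3 Proof of Lemma 5.1

Subdivide a smooth curve $c$ in the strip, and link consecutive points by steps of weight $1/2$. By (5.2), the products of the matrices $2M_+$ converge to the parallel transport $\dot\delta=\Gamma(\dot c,\delta)$ as the mesh tends to zero. Parallel transport therefore maps the cones into one another. Reversing the curve shows that it maps them onto one another.

Suppose the cones are neither $\{0\}$ nor $\mathbb R^2$. The boundary of each cone then determines one or two lines. Since the strip is simply connected, we obtain a line field that is preserved by parallel transport.

Describe the line through $\delta$ by $j=\delta_2/w(\delta)\in\mathbb R\cup\{\infty\}$. By (3.4), transport along $\dot c=(0,-D)$ and along $\dot c=(1,1)$ gives, respectively,
$$\dot j=\frac{\rho^2}D\big(D-\zeta j^2-(\zeta-1)j\big),\qquad\dot j=\frac{1+\zeta-\rho^2\zeta}D\,j.$$
The first flow has exactly two fixed points on the projective line, and every orbit converges to one of them. Translating the line field in $m$ and passing to the limit therefore gives a parallel line field that is independent of $m$. It satisfies
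$$D=\zeta j^2+(\zeta-1)j.$$

Differentiate this relation along $(1,1)$, where $\dot D=1+\zeta$. The result is
$$(1+\zeta)(\zeta j+\zeta-1)=(1+\zeta-\rho^2\zeta)(2\zeta j+\zeta-1).$$
Since $D$ varies, $j$ is not constant, and we may compare coefficients. This gives $2\rho^2\zeta=1+\zeta$ and $\rho^2\zeta(\zeta-1)=0$. Hence $\zeta=\rho^2=1$, which was excluded. ∎
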